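# On Lowering the Exponent of the Recovery Threshold in Coded $n$-Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct coded strategies for multiplying $n$ matrices of size $N\times N$ when each worker receives at most $nN^2/m$ symbols per round. The $n$-matrix codes of Dutta et al. need order $m^{\lceil n/2\rceil}$ successful workers in one round, and their best composition over $r$ rounds needs order $m^{\lceil n^{1/r}/2\rceil}$. Our *transposition codes* lower these exponents, for large $m$, over any field with at least as many elements as there are workers.

For fixed $n$ and large $N$, linear encoding and decoding suffice to multiply $\Theta((1+\sqrt3)^r)$ matrices in $r$ rounds with recovery threshold $m^{\omega/2+o(1)}$, where $\omega$ is the matrix multiplication exponent. The known codes reach only $2^r$ matrices at any threshold $o(m^2)$. For every fixed $r\ge2$ we also obtain the exponent $0.445\,n^{1/r}+3/2$.

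In one round, linear strategies cannot lower the exponent. However, for every $\eta>0$, nonlinear preprocessing with $O(nN^{2+\eta})$ operations gives threshold $m^{(1-c)(n+1)/2}$ for $n\ge3$. Here $c=c(\eta)>0$ is very small and $(\log_2N)^{1/c}\le m\le N^{\min\{\eta,1\}}$. This beats $m^{\lceil n/2\rceil}$ for all odd $n\geq 3$ and all large even $n$.

## I. Introduction

A distributed computation that waits for every processor runs at the speed of the slowest one. Coded computation adds redundancy so that the responses of any $k$ workers determine the result. The least such $k$ is the *recovery threshold*. When a worker holds a $1/m$ fraction of each of two matrices, MatDot codes [1] achieve $k=2m-1$, which is optimal among the linear codes considered in [2].

This paper concerns longer products. Dutta et al. [1, Sec. VI] give a one-round *$n$-matrix code* with threshold $m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1$. They also point out that computing the product in stages trades rounds for threshold. With such stages, threshold $O(m^h)$ allows $(2h)^r$ matrices in $r$ rounds. We show that this trade-off is not optimal.

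The idea is to replace an intermediate product by a few *partial transposes* of it, plus a correction that lies in a small subspace. A partial transpose makes two non-adjacent factors share a summation index. Three factors then share indices pairwise, as in the trace of a triple product, and this pattern is cheaper to distribute than a chain.

Our contributions are as follows.

- Section II gives the model and a converse: linear one-round strategies need the exponent $\lceil n/2\rceil$.
- Section III constructs linear transposition codes for $r\ge2$ rounds, fixed $n$ and large $N$. Six matrices take two rounds at threshold $m^{\omega/2+o(1)}$ instead of $\Theta(m^2)$. For long products, the leading term of the exponent falls from $0.5\,n^{1/r}$ to $\sqrt{\omega/12}\,n^{1/r}$.
- Section IV lowers the one-round exponent for odd $n\ge3$ and for large even $n$. It uses a nonlinear master with nearly quadratic preprocessing, and $m$ must lie between a power of $\log N$ and a power of $N$.

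One-round codes for matrix chains with general partitions appear in [3], [4]. They are linear, so they do not lower the exponent. The trade-off $(2h)^r$ also arises for chain joins in parallel databases, where it is optimal for algorithms that communicate tuples [5].

Several ingredients come from earlier work. Straggler tolerance comes from Lagrange coding [6], and bilinear algorithms were combined with such interpolation in [2]. Applying fast matrix multiplication to triangles in a tensor network is standard; see [7]. Lemma 4 adapts the interpolation on a window of Hamming weights that Alman and Williams [8] used to prove non-rigidity of Hadamard matrices. A related use of weight windows to exchange registers appears in [9].

## II. System Model and Problem Statement

### A. System model

There are a master node, $P$ workers and a fusion node. Symbols belong to a field $\mathbb F$ with $|\mathbb F|\ge P$.

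**Definition 1 (Strategy).** In each round, the master sends symbols to the workers, and each worker evaluates a prescribed polynomial map on them. The fusion node decodes the responses it receives and passes the result to the master. A strategy is *linear* if the master and the fusion node apply only affine maps. Correctness means equality of polynomials in the input entries.

**Definition 2 (Recovery threshold).** A strategy has threshold at most $k$ if any $k$ responses suffice in each round. The responding set may change between rounds. A threshold is *achievable* if such a strategy exists for every $P\ge k$.

### B. Problem statement

The master holds $X_1,\dots,X_n\in\mathbb F^{N\times N}$, and the fusion node must output $X_1\cdots X_n$ after $r$ rounds. Each worker may receive at most $nN^2/m$ symbols per round. For $r=1$ this is the storage constraint of [1].

The following converse sets the baseline. It is a routine flattening argument in the style of [10], proved in Appendix A.

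**Theorem 1.** *Divide $X_1,\dots,X_n$ into $a$ runs of consecutive factors. Consider a one-round strategy with a linear fusion node, in which every symbol sent by the master is a sum of polynomials that each involve a single run. Then*
$$k\ge (m/n)^{\lceil a/2\rceil}.$$
*In particular, every linear one-round strategy has $k\ge(m/n)^{\lceil n/2\rceil}$.*

Call a strategy a *schedule* if each step multiplies consecutive, already known partial products by a linear one-round code. Some step of an $r$-round schedule has at least $n^{1/r}$ factors. By Theorem 1 and [1], the best schedule for fixed $n$ has threshold $\Theta(m^{\lceil n^{1/r}/2\rceil})$.

### C. Two known tools

Write $[q]=\{1,\dots,q\}$. Let $R(q_1,q_2,q_3)$ be the rank of the matrix multiplication tensor of that shape over the prime subfield of $\mathbb F$, and put $R(q)=R(q,q,q)$. The rank is symmetric in its arguments. By its definition, every trilinear map $\Phi$ satisfies
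$$\sum_{y\in[q_1],\,b\in[q_2],\,d\in[q_3]}\Phi(A_{yb},B_{bd},C_{dy})=\sum_{\nu=1}^{R(q_1,q_2,q_3)}\Phi(A^\nu,B^\nu,C^\nu).\tag{1}$$
Here $A^\nu$, $B^\nu$ and $C^\nu$ are linear combinations of the $A_{yb}$, $B_{bd}$ and $C_{dy}$ respectively, with coefficients independent of $\Phi$.

We use two published bounds, valid in every characteristic:

- $q^2\le R(q)\le q^{\omega+o(1)}$, with $\omega<2.376$ [11].
- $R(t,t^4,t^4)\le t^{8+o(1)}$, since the dual exponent of matrix multiplication exceeds $0.294$ [12].

Recent preprints give $\omega\le9/4$ over $\mathbb C$ [13] and over every field [14]. Our proofs do not depend on them. Constants below may depend on the characteristic.

**Lemma 1 (Lagrange coding [6]).** *Let $\phi$ be a polynomial map of degree $e\ge1$, and let $Z=\sum_{\nu=1}^K\phi(u_\nu,v_\nu)$. Suppose the master knows $u_\nu\in\mathbb F^w$ and the $v_\nu$ are constant vectors. Then $Z$ can be computed in one round with $w$ symbols per worker and threshold $e(K-1)+1$. Encoding and decoding are linear.*

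*Proof.* Take polynomials $u(z),v(z)$ of degree less than $K$ with values $u_\nu,v_\nu$ at distinct points $\beta_1,\dots,\beta_K$. Choose distinct $z_1,\dots,z_P$. Worker $p$ receives $u(z_p)$ and returns $\phi(u(z_p),v(z_p))$. These are values of a polynomial of degree at most $e(K-1)$. The fusion node interpolates it and adds its values at the $\beta_\nu$. ∎

The lemma also covers sums $\sum_\nu f_\nu(u_\nu)$ of different maps, with the degree raised by one: let $v_\nu$ be the unit vector that selects $f_\nu$.

## III. Transposition Codes for Two or More Rounds

### A. Motivating examples

**Example 1 (Schedules; $n=6$, $r=2$, $k=\Theta(m^2)$).** Two rounds of pairwise products reach only four matrices. Some step must therefore multiply at least three factors, which takes order $m^2$ workers. ∎

To do better, write each row and column index as a tuple of *digits*. For a set $D$ of digit positions, the *partial transpose* $\mathsf T_D$ exchanges those digits of the row index with the same digits of the column index. For disjoint nonempty sets $D_1,\dots,D_\ell$, define
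$$\Gamma=\prod_{j=1}^{\ell}(\mathrm{Id}-\mathsf T_{D_j}),\qquad \Lambda_j=\mathsf T_{D_j}\prod_{i<j}(\mathrm{Id}-\mathsf T_{D_i}).$$
Then
$$\mathrm{Id}=\Gamma+\sum_{j=1}^\ell\Lambda_j,\qquad \operatorname{rank}\Gamma\le N^2/2^\ell.\tag{2}$$
The identity is a telescoping sum. The rank bound holds because $\Gamma$ acts on $\ell$ separate tensor factors as $Y\mapsto Y-Y^{\mathsf T}$, and this map has rank less than half the dimension of its domain.

**Example 2 (Transposition code; $n=6$, $r=2$, $k=O(m^{3/2}\log m)$).** Let $q=\lceil\sqrt{2m}\rceil$ and $\ell=\lceil\log_2m\rceil$, and assume that $q^{\ell+1}$ divides $N$. Write an index as a *plain* digit in $[q]$, followed by $\ell$ digits in $[q]$ and a remainder. Apply (2) with $D_j$ the $j$-th of the $\ell$ digits:
$$ABC=\Gamma(AB)\,C+\sum_{j=1}^\ell\Lambda_j(AB)\,C.$$

Fix $j$. Let $M[ax;a'x']$ be the block of $M$ whose rows have plain digit $a$ and $j$-th digit $x$, and whose columns have digits $a'$ and $x'$. A star denotes an unrestricted index. There is a linear map $\mathcal G$ on blocks with
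$$\Lambda_j(M)[ax;a'x']=\mathcal G\big(M[ax';a'x]\big).\tag{3}$$
Hence the row block $(a,x)$ of $\Lambda_j(AB)C$ equals
$$\sum_{y,b,d}\ \mathcal G\Big(\sum_zA[ay;bz]\,B[bz;dx]\Big)\,C[dy;*].$$

Taken over all $(a,x)$, the term $(y,b,d)$ reads a part of $A$ indexed by $(y,b)$, a part of $B$ indexed by $(b,d)$, and a part of $C$ indexed by $(d,y)$. Each part has $N^2/q^2$ entries. There are only $q^3$ terms, whereas an ordinary block expansion of $ABC$ with parts of this size needs $q^4$.

In the first round, Lemma 1 computes $M=\sum_j\Lambda_j(AB)C$ with threshold $O(\ell q^3)$. It also computes $S=\Gamma(AB)$, by splitting the inner index of $AB$ into $q^2$ parts. Thus $X_1X_2X_3=M+SX_3$. The mirror construction gives $X_4X_5X_6=M'+X_4S'$.

By (2), each of $S$ and $S'$ is described by at most $N^2/m$ symbols, so the master can send both in full to every worker. In the second round it splits the columns of $M$ and $X_3$, and the rows of $M'$ and $X_4$, into $q^2$ blocks. Lemma 1 then computes $(M+SX_3)(M'+X_4S')$ with threshold $O(q^2)$.

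The loads in the two rounds are at most $5N^2/m$ and $4N^2/m$. No fast matrix multiplication has been used. Applying (1) replaces $q^3$ by $R(q)$. ∎

### B. General construction

**Theorem 2.** *Fix positive integers $r,g,h$, and define*
$$n_0=n'_0=1,\qquad n_{\tau+1}=2h\,n'_\tau,\qquad n'_{\tau+1}=g\,(2n'_\tau+n_\tau).$$
*For $n\le n_r$ and $N\ge N_0(m)$, where $N_0(m)=2^{O(\log^3m)}$, a linear $r$-round strategy achieves*
$$k\le m^{\max\{h,\ g\omega/2\}+o(1)}\qquad(m\to\infty).$$

**Corollary 1.** *For fixed $n$ and $r$, large $m$, and $N\ge N_0(m)$, linear strategies achieve the following.*

1. *With threshold $m^{\omega/2+o(1)}$, one can multiply $2,6,16,44,120,\dots$ matrices in $1,2,3,4,5,\dots$ rounds. This sequence is $\Theta((1+\sqrt3)^r)$.*
2. *For $r\ge2$ and any $n$, one can achieve $k\le m^{\sqrt{\omega/12}\;n^{1/r}+3/2}$.*

Since $\sqrt{\omega/12}<0.445$, part 2 beats every schedule once $n^{1/r}\ge28$. With $\omega\le9/4$, the threshold in part 1 is $m^{9/8+o(1)}$.

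The construction uses indices with two plain digits in $[q]$, a digit $(i,j)$ in $[q]$ for each $i,j\in[\ell]$, and a remainder. We apply (2) in two ways:

- The sets $D_i=\{(i,1),\dots,(i,\ell)\}$ give maps $\Gamma$ and $\Lambda_i$.
- For each $i$, the singletons $\{(i,1)\},\dots,\{(i,\ell)\}$ give maps $\Gamma_i$ and $\Lambda_{ij}$.

Let $\mathcal S=\operatorname{im}\Gamma+\sum_i\operatorname{im}\Gamma_i$. This space is closed under transposition and has dimension at most $(\ell+1)N^2/2^\ell$.

**Definition 3.** A *sketch* is a matrix in $\mathcal S$. A *word* is a possibly empty product of sketches known to the master. A *left form* of $Z$ is an expression $Z=\sum_aW_aM_a$, where the $W_a$ are words and the master knows the matrices $M_a$. A *right form* has the words on the right. A *share* of a matrix is a linear function of it consisting of $N^2/q^2$ symbols.

The master stores the ingredients of a form but never multiplies them. Put $K_0=\ell^2R(q)$.

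**Lemma 2.** *There are multilinear maps $\Psi,\Sigma_1,\Sigma_2$, the last two with values in $\mathcal S$, such that*
$$YABC=\Psi(Y,A,B,C)+\Sigma_1(Y,A)\,BC+\Sigma_2(Y,A,B)\,C.\tag{4}$$
*Each of $\Psi$, $\Sigma_1$, $\Sigma_2$, $YA$ and $YAB$ is a sum of at most $K_0$ terms. Every term is multilinear in $Y$ and in one share of each of the other matrices that occur.*

*Proof.* Applying (2) first to $YA$ and then to each $\Lambda_i(YA)B$ gives (4) with
$$\Sigma_1=\Gamma(YA),\qquad \Sigma_2=\sum_i\Gamma_i\big(\Lambda_i(YA)B\big),\qquad \Psi=\sum_{i,j}\Lambda_{ij}\big(\Lambda_i(YA)B\big)C.$$

Let $\Pi$ range over the $q^2$ diagonal projections that fix the values of the two plain digits. Writing $A=\sum_\Pi A\Pi$ handles $YA$ and $\Sigma_1$. No partial transpose moves a plain digit, so $\Lambda_i(YA\Pi)=\Lambda_i(YA)\Pi$. Hence $\Sigma_2=\sum_\Pi\Sigma_2(Y,A\Pi,\Pi B)$, and $YAB$ splits in the same way. These sums have $q^2\le K_0$ terms.

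For $\Psi$, fix $(i,j)$ and form blocks using the first plain digit and the digit $(i,j)$. Both $\Lambda_i$ and $\Lambda_{ij}$ satisfy (3), say with maps $\mathcal G$ and $\mathcal G'$. The row block $(a,x)$ of $\Lambda_{ij}(\Lambda_i(YA)B)C$ is therefore
$$\sum_{d,y}\mathcal G'\Big(\big(\Lambda_i(YA)B\big)[ay;dx]\Big)C[dy;*]
=\sum_{y,b,d}\mathcal G'\Big(\sum_z\mathcal G\big(Y[az;*]\,A[*;by]\big)\,B[bz;dx]\Big)C[dy;*].$$

Define the shares $A_{yb}=A[*;by]$, $B_{bd}=(B[bz;dx])_{z,x}$ and $C_{dy}=C[dy;*]$. The whole matrix equals $\sum_{y,b,d}\Phi(Y,A_{yb},B_{bd},C_{dy})$ for one multilinear map $\Phi$, independent of $y,b,d$. By (1), this is a sum of $R(q)$ terms of the required kind. Summing over $(i,j)$ gives $K_0$ terms. ∎

**Lemma 3.** *Let $Z=W_0Q_1W_1\cdots Q_gW_g$, where the $W_i$ are words and each $Q_i$ is a product of at most three known matrices. A left form of $Z$ can be obtained by computing $O_g(1)$ matrices. Each is a sum of at most $K_0^g$ terms, and each term is a polynomial in the sketches of the $W_i$ and one share of each factor of the $Q_i$.*

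*Proof.* We use induction on the total number of factors in the $Q_i$. If there are none, $Z$ is a word times the identity.

Otherwise set $Y_0=W_0$. If $Q_i$ has fewer than three factors, set $Y_i=Y_{i-1}Q_iW_i$. If $Q_i=A_iB_iC_i$, set
$$Y_i=\Psi(Y_{i-1},A_i,B_i,C_i)W_i,\qquad S_i=\Sigma_1(Y_{i-1},A_i),\qquad S_i'=\Sigma_2(Y_{i-1},A_i,B_i).$$
Repeated use of (4) gives
$$Z=Y_g+\sum_i\big(S_i\,B_iC_i+S_i'\,C_i\big)W_iQ_{i+1}\cdots Q_gW_g,\tag{5}$$
where the sum is over the $Q_i$ with three factors. By Lemma 2 and linearity in $Y$, each of $Y_g$, $S_i$ and $S'_i$ is a sum of at most $K_0^g$ terms of the stated kind.

The products that follow $S_i$ and $S_i'$ in (5) have fewer factors than $Z$. They involve only data known before the round, so by induction their left forms can be computed in the same round. Placing the new sketches $S_i$ and $S'_i$ in front of those forms turns (5) into a left form of $Z$. ∎

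Applying the lemma to $Z^{\mathsf T}$ gives a right form of $Z$.

**Construction 1 (Multi-round transposition code).**

*Splitting of input matrices.* Append identity matrices until there are $n_r$ factors. There are two kinds of task at level $\tau$: compute a product of $n_\tau$ consecutive factors, or compute a left or right form of a product of $n'_\tau$ consecutive factors. Level $0$ requires no work. Tasks at level $\tau+1$ are divided as follows.

- *Product tasks.* Divide the factors into $2h$ runs of length $n_\tau'$, and request left and right forms alternately. Expanding gives a sum of expressions $W_0Q_1W_1\cdots Q_hW_h$, where each $Q_i$ has two factors. Splitting the inner index of each $Q_i$ writes such an expression as $q^{2h}$ terms in shares and sketches.
- *Form tasks.* Divide the factors into $g$ triples of runs, of lengths $n'_\tau,n_\tau,n'_\tau$. For each triple request a left form, a product and a right form, in this order. Expanding gives a sum of expressions covered by Lemma 3.

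*Master node (encoding).* In round $\tau$, encode every sum needed at level $\tau$ by Lemma 1.

*Worker nodes.* Evaluate the corresponding maps on the received shares and sketches.

*Fusion node (decoding).* Interpolate each sum. After round $r$, output the result of the single product task at level $r$.

*Proof of Theorem 2.* Correctness follows by induction on $\tau$. The number of summands in a form and the lengths of its words are bounded in terms of $r,g,h$, independently of $q,\ell,N$. So for some constant $C$, each round uses Lemma 1 at most $C$ times, each time with degree at most $C$, at most $C$ shares and at most $C$ sketches.

Take $q=\lceil\sqrt{8C^2m}\rceil$ and the least $\ell$ with $2^\ell\ge8C^2(\ell+1)m$. Then $\ell=O(\log m)$. For $N\ge N_0=q^{\ell^2+2}$, pad the matrices with zeros to a size at most $2N$ that is divisible by $N_0$. The load per worker is at most
$$C^2(2N)^2\left(\frac1{q^2}+\frac{\ell+1}{2^\ell}\right)\le\frac{N^2}{m}.$$
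The threshold is $O\big(q^{2h}+(\ell^2R(q))^g\big)$, as claimed. ∎

*Proof of Corollary 1.* For part 1 take $g=h=1$, which gives $n_{\tau+1}=2n_\tau+2n_{\tau-1}$.

For part 2 put $\mu=\sqrt{12/\omega}\ge2$ and $x=n^{1/r}/\mu$. Take $h=\lceil x\rceil$ and $g=\lceil2x/\omega\rceil$. The number $n_r$ is a homogeneous polynomial of degree $r$ in $(g,h)$ with nonnegative coefficients. Therefore $n_r\ge f_rx^r$, where $f_r$ is its value at $(2/\omega,1)$. These values satisfy
$$f_0=1,\qquad f_1=2,\qquad f_{\tau+1}=\frac{\mu^2}{3}(f_\tau+f_{\tau-1}).$$
Thus $f_2=\mu^2$, and $f_3=\mu^2(\mu^2+2)/3\ge\mu^3$ because $(\mu-1)(\mu-2)\ge0$. Since $\mu+1\ge3$, induction gives $f_r\ge\mu^r$ for all $r\ge2$. Hence $n_r\ge n$. Finally, $\max\{h,g\omega/2\}\le x+\omega/2<x+3/2$. ∎

### C. Complexity analyses

Fix $n$, $r$, $m$ and $P$.

**Encoding/decoding complexity.** All linear maps act on a block partition that does not depend on $N$, so they cost $O(N^2)$ operations.

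**Each worker's computational cost.** A worker performs a bounded number of matrix products, at cost $O(N^3)$. We have not optimized the dependence on $m$.

**Communication cost.** A worker returns $O(N^2)$ symbols per round, with a constant independent of $m$, as in MatDot codes.

## IV. Transposition Codes for One Round

In one round there is no opportunity to send a sketch back to the workers, so the master will compute the correction itself. To make this cheap we replace (2) by an identity whose correction is *sparse*. The price is that many more transposes are needed, and only a small gain survives.

Let $H$ denote the binary entropy function.

**Theorem 3.** *Let $0<\eta\le1$, choose $0<\gamma\le1/4$ with $H(\gamma)\le\eta/2$, and put $c=\gamma^2/400$. There is a constant $m_0$ such that, whenever*
$$n\ge3,\qquad m\ge m_0,\qquad (\log_2N)^{1/c}\le m\le N^\eta,$$
*a one-round strategy achieves*
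$$k\le m^{(1-c)(n+1)/2}.$$
*With the coefficients of the code precomputed, the master uses $O(nN^{2+\eta}+nPN^2\log N)$ operations. The fusion node is linear and uses $O(kN^2)$ operations.*

The exponent is below $\lceil n/2\rceil$ for every odd $n\ge3$ and every even $n\ge1/c$.

### A. A sparse correction

Let $t=2^\lambda$, and index the rows and columns of $t\times t$ matrices by $\{0,1\}^\lambda$. Call a position $(x,y)$ *near* if $x$ and $y$ differ in at most $\gamma\lambda$ bits. Each row has at most $t^{H(\gamma)}$ near positions.

**Lemma 4.** *Over every field there is a linear map $\Gamma_0$ on $t\times t$ matrices with the following properties.*

1. *$\Gamma_0(Y)$ is supported on near positions and depends only on the near entries of $Y$.*
2. *There are matrices $U_\kappa,V_\kappa$ such that, for all $Y$,*
$$Y=\Gamma_0(Y)+\sum_{\kappa=1}^{\rho}U_\kappa Y^{\mathsf T}V_\kappa,\qquad \rho\le2t^{2-\gamma^2/2}.$$

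The proof is in Appendix B. Without the correction $\Gamma_0$, one would need $\rho=t^2$ and would gain nothing.

### B. Construction and proof

Let $t$ be the least power of two with $t^{13}\ge4m$, so that $t^{13}<2^{15}m$, and put $s=t^4$. Define $L$ by $t^L\le N<t^{L+1}$. For large $m$ we have $t^8\le m\le N$, so $L\ge8$. Pad the matrices to size $N'=vt^L$, where $v=\lceil N/t^L\rceil\le t$. Then $N'\le2N$.

Put $\ell=L-4$ and write indices as elements of $[s]\times[t]^\ell\times[v]$. In this section, $\Gamma$ denotes the map that applies $\Gamma_0$ to each of the $\ell$ middle digits.

An ordinary block expansion of $ABCD$, with its three inner indices split into $t^5$, $t^8$ and $t^5$ parts, has $t^{18}$ terms. The next lemma reaches the same block sizes with fewer terms.

**Lemma 5.** *Let $G=\Gamma(BC)D$. Under the hypotheses of Theorem 3,*
$$ABCD=\sum_{\nu=1}^{K_1}A_\nu\,\mathcal G_{j(\nu)}(B_\nu C_\nu)\,D_\nu,\qquad K_1\le t^{18-\gamma^2/8},\tag{6}$$
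*for fixed linear maps $\mathcal G_0,\dots,\mathcal G_\ell$. The matrices $A_\nu,B_\nu,C_\nu,D_\nu$ are affine functions of $A$, $B$, $C$ and $(D,G)$ respectively. Their sizes are*
$$N'\times\frac{N'}{t^5},\qquad \frac{N'}{t^5}\times\frac{N'}{t^8},\qquad \frac{N'}{t^8}\times\frac{N'}{t^5},\qquad \frac{N'}{t^5}\times N'.$$

*Proof.* For $j\ge1$, let $\mathcal G_j$ apply $\Gamma_0$ to the middle digits $1,\dots,j-1$, and let $\mathsf T_j$ transpose digit $j$. Telescoping over $j$ and using Lemma 4 on digit $j$ gives
$$ABCD=AG+\sum_{j=1}^\ell\sum_{\kappa=1}^\rho\big(AU^{(j)}_\kappa\big)\cdot\mathsf T_j\mathcal G_j(BC)\cdot\big(V^{(j)}_\kappa D\big),\tag{7}$$
where the superscript $(j)$ means that the matrix acts on digit $j$.

Fix $j$ and $\kappa$, and call the two outer factors $A'$ and $D'$. Split the columns of $A'$, the rows of $B$, the columns of $C$ and the rows of $D'$ according to the leading digit and digit $j$. Split the index shared by $B$ and $C$ into $s^2$ parts, labelled $(b,b')$. The $(j,\kappa)$ term of (7) becomes
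$$\sum_{a,b,b',d\in[s]}\ \sum_{x,y\in[t]}A'_{ax}\ \mathcal G_j\big(B_{ay,\,bb'}\,C_{bb',\,dx}\big)\ D'_{dy}.$$

This sum contains two copies of the pattern in (1).

- The factors $A',B,C$ carry the index pairs $(x,a),(a,b),(b,x)$.
- The factors $B,C,D'$ carry the index pairs $(y,b'),(b',d),(d,y)$.

Apply (1) to the first pattern with $(y,b',d)$ fixed. Its coefficients do not depend on $(y,b',d)$, so (1) then applies to the second pattern. This leaves $R(t,s,s)^2$ terms of the form required in (6).

The remaining term $AG$ is a sum of $t^5$ block products. To put them in the same form, take $\mathcal G_0(Y)=Y_{11}I$, and let $B_\nu$ and $C_\nu$ have a single nonzero entry, equal to $1$, in position $(1,1)$.

We have $R(t,s,s)=O(t^{8+\gamma^2/8})$ and $\ell\le\log_2N\le m^c\le t^{\gamma^2/16}$. Therefore
$$K_1\le\ell\rho\,R(t,s,s)^2+t^5=O\big(t^{18-3\gamma^2/16}\big),$$
which is at most $t^{18-\gamma^2/8}$ for large $m$. ∎

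**Construction 2 (One-round transposition code).**

*Splitting of input matrices.* Put $X_0=X_{n+1}=I$ and $g=\lfloor(n+1)/4\rfloor$. Expand each group $X_{4i}X_{4i+1}X_{4i+2}X_{4i+3}$, for $0\le i<g$, by (6). For every remaining pair of neighbours $X_i,X_{i+1}$, split their shared index into $t^5$ parts if $i$ is even and $t^8$ parts if $i$ is odd. This writes $X_0\cdots X_{n+1}$ as a sum of $K$ terms.

All terms are values of one polynomial map $\phi$. Its arguments are $n+2$ blocks and $g$ coefficient vectors that select among $\mathcal G_0,\dots,\mathcal G_\ell$. The two end blocks and the coefficient vectors are constants.

*Master node (encoding).* Compute $G$ for each group. Encode the $n$ inner blocks by Lemma 1.

*Worker nodes.* Evaluate $\phi$.

*Fusion node (decoding).* Form the linear combination of responses given by Lemma 1.

*Proof of Theorem 3.* Each of the $n$ inner blocks has $N'^2/t^{13}\le N^2/m$ entries, so the storage constraint holds.

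Splitting all $n+1$ shared indices in the ordinary way would give at most $t^{13(n+1)/2}$ terms. Each group saves a factor of at least $t^{\gamma^2/8}$, and $g\ge(n+1)/7$ for $n\ge3$. Hence
$$K\le\big(t^{13}\big)^{(1-\gamma^2/364)(n+1)/2}.$$
The degree of $\phi$ is $n+2+g\le2^{n+1}$. By Lemma 1,
$$k\le\Big(4\,(2^{15}m)^{1-\gamma^2/364}\Big)^{(n+1)/2}\le m^{(1-c)(n+1)/2}$$
for $m\ge m_0$, with $m_0$ independent of $n$. The operation counts follow in the next subsection. ∎

### C. Complexity analyses

**Preprocessing.** By Lemma 4, $\Gamma$ reads and writes only positions that are near in every middle digit. Each row has at most
$$sv\,t^{\ell H(\gamma)}\le t^5N^{\eta/2}=O(N^\eta)$$
such positions, because $t^5=O(m^{5/13})$ and $m\le N^\eta$. Computing these entries of $BC$ as inner products costs $O(N^{2+\eta})$. Applying $\Gamma$ one digit at a time costs $O(\ell t^2N^2)$, which is within the same bound. Multiplying the sparse result by $D$ also costs $O(N^{2+\eta})$.

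**Encoding/decoding complexity.** Each coded block is a linear combination of the blocks in $O(\ell)$ partitions of an input matrix or of $G$, plus a constant. Encoding therefore costs $O(nN^2\log N)$ per worker. Decoding is one linear combination of $k$ matrices and costs $O(kN^2)$.

**Each worker's cost.** Multiplying the inner blocks by the schoolbook method costs $O(nN^3/m)$. This dominates the cost of applying the maps $\mathcal G_j$ and the two sparse end blocks. A worker returns $O(N^2)$ symbols.

### D. Why Theorem 1 is not contradicted

The matrix $G$ is a cubic function of three neighbouring inputs. Theorem 1 therefore applies only with runs of up to four factors. It gives $k\ge(m/n)^{n/8}$ for $m\ge n$, so preprocessing of this local kind cannot remove the exponential dependence on $n$.

The master is also not simply computing the product. For fixed $n$, with $m$ and $P$ polylogarithmic in $N$, its total cost is $O(N^{2+\eta})$. When $\eta<1/4$, this is below the best known bound for a single matrix product. If $\omega=2$, the master could do the whole computation at this cost, but Theorem 3 needs no such assumption.

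## V. Discussion and Future Work

For every number of rounds, the exponent obtained by composing MatDot and $n$-matrix codes can be lowered for long products. With at least two rounds, linear encoding and decoding suffice, and the gain appears already for five matrices. With one round, Theorem 1 shows that a nonlinear step is necessary.

We have not determined the optimal exponents, and our results are asymptotic. The constant in Theorem 3 is about $3\cdot10^{-7}$ for $\eta=0.2$, so that theorem shows that a natural barrier can be crossed but does not give a practical code. We have not studied numerical stability. Three questions remain open.

- Must the two-round exponent of a linear strategy grow with $n$? We know no lower bound that excludes $m^{1+o(1)}$.
- Can nearly quadratic preprocessing lower the one-round exponent over every field when $m$ is fixed and $N\to\infty$? Our proof pays a factor $\log N$ per group in (7).
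- Can the same be done for small even $n$, such as $n=4$?

## Appendix A. Proof of Theorem 1

In run $j$, keep one factor, call it $Z_j$, and set the others to the identity. Every symbol sent by the master is then a constant plus $\sum_j\varphi_j(Z_j)$, where $\varphi_j(0)=0$. Let $\mathcal U_{p,j}$ be the span of the linear parts of the $\varphi_j$, over all symbols sent to worker $p$. Its dimension is at most $nN^2/m$.

In any output of worker $p$, the part of degree exactly one in every $Z_j$ lies in $\mathcal U_{p,1}\otimes\cdots\otimes\mathcal U_{p,a}$. Since decoding is linear, each entry of $Z_1\cdots Z_a$ lies in the sum of these spaces over $k$ responding workers.

Put $h=\lceil a/2\rceil$ and substitute matrix units for $Z_2,Z_4,\dots$. By choosing the units and the output entry, we obtain every monomial made of one entry from each of $Z_1,Z_3,\dots,Z_{2h-1}$. These $N^{2h}$ monomials are linearly independent. They all lie in
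$$\sum_p\mathcal U_{p,1}\otimes\mathcal U_{p,3}\otimes\cdots\otimes\mathcal U_{p,2h-1}.$$
Comparing dimensions gives $N^{2h}\le k(nN^2/m)^h$. ∎

## Appendix B. Proof of Lemma 4

To a $t^2\times t^2$ matrix $E$, with rows and columns indexed by pairs of strings, associate the linear map
$$\mathcal L_E(Y)_{xy}=\sum_{x',y'}E_{(x,x'),(y,y')}\,Y_{y'x'}.$$
If $E$ has rank one, with entries $U_{xx'}V_{y'y}$, then $\mathcal L_E(Y)=UY^{\mathsf T}V$.

Let $J_i$ be the permutation matrix that exchanges the $i$-th bits of the two strings in a pair, and put $J_D=\prod_{i\in D}J_i$. The matrix $J=J_{[\lambda]}$ corresponds to the identity map. An entry of $J_D$ is nonzero only if $x=y$ and $x'=y'$ outside $D$. Put $\delta=\lfloor\gamma\lambda\rfloor$. Then every linear combination $E$ of the $J_D$ with $|D|\le\delta$ gives a map $\mathcal L_E$ with property 1. It remains to choose such an $E$ with $\operatorname{rank}(J-E)\le2t^{2-\gamma^2/2}$.

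We first work over $\mathbb Q$. The matrices $(I-J_i)/2$ are projections acting on separate four-dimensional tensor factors, each with rank one on its factor. Their sum $W$ is diagonalizable. Its eigenvalue $w$ has multiplicity $t^2\Pr[\mathrm{Bin}(\lambda,1/4)=w]$, and $J$ acts on that eigenspace as $(-1)^w$.

Let $w_0$ be the least integer greater than $\lambda/4-\gamma\lambda/2$, and define
$$f(w)=(-1)^{w_0}\sum_{j=0}^{\delta}(-2)^j\binom{w-w_0}{j},\qquad E=f(W).$$
By the binomial theorem, $f(w)=(-1)^w$ for integers $w_0\le w\le w_0+\delta$. This range contains every integer with $|w-\lambda/4|<\gamma\lambda/2$. Hoeffding's inequality gives
$$\operatorname{rank}(J-E)\le t^2\Pr\big[\,|\mathrm{Bin}(\lambda,1/4)-\lambda/4|\ge\gamma\lambda/2\,\big]\le2t^2e^{-\gamma^2\lambda/2}\le2t^{2-\gamma^2/2}.$$

Next we check that $E$ is an *integer* combination of the $J_D$ with $|D|\le\delta$. Vandermonde's identity gives
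$$2^j\binom{W-w_0}{j}=\sum_{i=0}^j2^{j-i}\binom{-w_0}{j-i}\cdot2^i\binom Wi.$$
Since $W$ is a sum of commuting projections,
$$2^i\binom Wi=\sum_{|D|=i}\ \prod_{p\in D}(I-J_p).$$
Together these identities prove the claim.

Thus $J-E$ is an integer matrix, and its rank over any field is at most its rank over $\mathbb Q$. Take $\Gamma_0=\mathcal L_E$. Writing $J-E$ as a sum of rank-one matrices over $\mathbb F$ gives property 2. ∎
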